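# No dwell time guarantees almost global consensus on the unit sphere under undirected switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies continuous-time consensus on $\mathbb S^{d-1}$, $d\ge3$, under switching among connected, undirected, unweighted graphs. On each such graph, the classical constant-gain protocol reaches consensus from almost every initial state. We show that this property can be lost however slow the switching is. For every positive $C^1$ distance-dependent gain common to all edges, we construct $d$ graphs such that cyclic switching with any sufficiently long holding time keeps an open set of initial states away from consensus. For the classical protocol, given a dwell time and $\varepsilon>0$, we construct a network that respects the dwell time and reaches consensus from a uniformly random initial state with probability less than $\varepsilon$. Thus the origin in the lifting method of Thunberg et al. can attract the lifts of most initial states. We also give a sufficient condition for consensus of the classical protocol under uniformly quasi-strongly connected switching. It is not confined to hemispheres, and its constant is optimal.

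## 1 Introduction

This paper concerns agents on $\mathbb S^{d-1}$, $d\ge3$, that move toward their neighbors using relative information only. We ask whether almost global consensus survives switching in a very favorable setting: every graph is connected and undirected, all edges use the same gain, and switches are far apart. The answer is negative in every dimension. The case $d=3$ describes the alignment of pointing directions. On the circle, almost global consensus already fails for fixed graphs (Sarlette & Sepulchre 2009).

For a fixed connected undirected graph, almost global consensus was proved by Markdahl et al. (2018); see Criscitiello et al. (2024) for related results on nonlinear gains. Under switching, convergence is known from open hemispheres (Pereira et al. 2015, Thunberg et al. 2018). To get beyond hemispheres, Thunberg et al. (2018) lifted the protocol to $\mathbb R^d$, where failure of consensus forces convergence to the origin. They proposed to obtain almost global convergence by showing that the region of attraction of this one point has measure zero. The closest negative result we know of is due to Sidorenko & Thunberg (2026). They find attracting rotating motions in discrete time, for $d=2,3$ and fixed nonsymmetric weights.

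Slow switching is a standard way to transfer stability from subsystems to a switched system. It works for finitely many exponentially stable linear systems (Morse 1996), although it can fail for nonlinear systems without exponential estimates (Della Rossa & Tanwani 2022). For almost global stability, Karabacak et al. (2020) give dwell-time conditions in terms of compatible Lyapunov densities. Our first result, Theorem 1, gives a fixed finite family of graphs for which no dwell time is enough. Such a family exists for every positive $C^1$ gain, so reshaping the gain within this class does not help. Theorem 2 shows that, for the classical protocol and graphs chosen according to the dwell time, failure can occur from most initial states. The networks are large, and we do not optimize their size.

The mechanism is as follows. Each of our $d$ graphs has an equilibrium with $d$ mirror symmetries. Graph number $a$ restores symmetry number $a$ at a fixed rate, while a large population of leaves makes all instabilities slow. Visiting the graphs in turn therefore restores every symmetry faster than it is lost. A similar comparison of rates governs symmetric heteroclinic cycles (Krupa & Melbourne 1995). To bring a random state near the resulting attractor, we show that a predetermined sequence of attractive interactions can produce antipodal points with high probability. The last result, Proposition 7, is a positive complement based on the linear consensus protocol.

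## 2 Preliminaries

We write $\mathbb S=\mathbb S^{d-1}$ and $P_y=I-yy^T$. Let $E=\{\pm e_1,\dots,\pm e_d\}$, where the $e_a$ are the standard basis vectors. Matrices act on a state $x\in\mathbb S^n$ agent by agent. The measure on $\mathbb S^n$ is the uniform probability measure.

A time-varying graph $\mathcal G(t)$, with neighbor sets $\mathcal N_i(t)$, has *dwell time* $\tau$ if $[0,\infty)$ is partitioned into intervals of length at least $\tau$ on which it is constant. Some positive dwell time is always assumed. The graph is *uniformly quasi-strongly connected* if, for some $T$, its union over each interval of length $T$ has a node reachable from all others by passing to neighbors. Graphs are undirected except in Section 5.

The protocol is

$$\dot x_i=P_{x_i}\sum_{j\in\mathcal N_i(t)}f(\|x_j-x_i\|)(x_j-x_i),\tag{1}$$

where the *gain* $f:[0,2]\to(0,\infty)$ is $C^1$. The right-hand side is $C^1$ in $x$ and equivariant under $\mathsf O(d)$. The *classical protocol* has $f\equiv1$. A solution *reaches consensus* if $x_i-x_j\to0$ for all $i,j$. The lifted system, for which $x_i=z_i/\|z_i\|$ solves (1), is

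$$\dot z_i=\sum_{j\in\mathcal N_i(t)}f(\|x_j-x_i\|)\frac{\|z_i\|}{\|z_j\|}(z_j-z_i),\qquad z_i(0)\neq0.$$

We use three known results. The first is from Markdahl et al. (2018), and the others are from Thunberg et al. (2018).

- **(K1)** If $d\ge3$, $f\equiv1$, and the graph is fixed, connected and undirected, almost every solution reaches consensus.
- **(K2)** If $\mathcal G(t)$ is uniformly quasi-strongly connected, a solution that enters an open hemisphere stays there and reaches consensus.
- **(K3)** If $\mathcal G(t)$ is always connected and undirected, the $z_i$ converge to a common point. This point must be the origin if $x$ does not reach consensus.

We also need standard facts about Möbius maps of $\mathbb S$; see Lipton et al. (2021) for their role in synchronization. Two solutions of $\dot y=P_yw(t)$ satisfy

$$\tfrac{d}{dt}\|y-y'\|=-\tfrac12w^T(y+y')\|y-y'\|,\tag{2}$$

and the flow consists of Möbius maps. Let $B_w$ be the time-one map for constant $w$. It moves points along great circles toward $w/\|w\|$. Every Möbius map $g$ equals $RB_w$ for some $R\in\mathsf O(d)$ and $w$. Its conformal factor $\lambda_g$ satisfies

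$$\|g(y)-g(y')\|^2=\lambda_g(y)\lambda_g(y')\|y-y'\|^2,\qquad
\lambda_{B_w}(y)=\Big(\cosh\|w\|+\frac{y^Tw}{\|w\|}\sinh\|w\|\Big)^{-1}.\tag{3}$$

The fields $P_ye_a$ generate the Möbius Lie algebra. Hence every element of $\mathsf{SO}(d)$ is a finite composition of maps $B_{tu}$ with $t>0$ and $u\in E$.

## 3 Slow switching

### 3.1 The graphs

Let $F(\phi)=f(2|\sin(\phi/2)|)\sin\phi$ be the attraction between neighbors at angle $\phi$. Choose $\delta\in(0,\pi/2)$ such that $F'>0$ on $[0,\delta]$. Then choose an integer $L\ge1$ such that

$$\theta=\frac{\pi}{4L+2}\quad\text{satisfies}\quad \theta<\delta,\qquad F(\theta)<\min_{[\delta,\pi/2]}F.\tag{4}$$

For $f\equiv1$ we can take $L=1$. An integer $K$ will be chosen later. The nodes are:

- a *hub* $h_u$ for each $u\in E$;
- *arm nodes* $p_{u,v,1},\dots,p_{u,v,L}$ for each ordered pair $u\perp v$ in $E$;
- *ballast nodes* $b_{\sigma,1},\dots,b_{\sigma,K}$ for each $\sigma\in\{\pm1\}^d$.

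For $a=1,\dots,d$, the graph $\mathcal G_a$ consists of:

- all the *arms*, which are the paths $h_u,p_{u,v,1},\dots,p_{u,v,L}$;
- a *bridge* between $p_{u,v,L}$ and $p_{v,u,L}$ whenever $u$ or $v$ equals $\pm e_a$;
- an edge between each $b_{\sigma,k}$ and $h_{\sigma_ae_a}$.

Thus the two *poles* $h_{\pm e_a}$ are joined by $2(d-1)$ paths of length $4L+2$, which we call *meridians*. One meridian passes through each of the other hubs. The ballast nodes are leaves at the poles, and the unbridged arms hang from the other hubs. The $d$ graphs are connected and isomorphic.

Let $\Gamma$ be the group of diagonal sign matrices, and let $\gamma_a\in\Gamma$ reverse coordinate $a$ only. By acting on the labels $u,v,\sigma$, the group acts by automorphisms on every $\mathcal G_a$. The formula

$$(\gamma*x)_{\gamma i}=\gamma x_i$$

therefore defines an orthogonal action on $(\mathbb R^d)^n$ that commutes with the flow $\varphi_a^t$ of (1) on $\mathcal G_a$.

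Let $\mathcal K$ be the compact set of states fixed by this action in which $h_u$ is at $u$, each $p_{u,v,k}$ is on the closed quarter circle from $u$ to $v$, and each $b_{\sigma,k}$ is in the closed orthant with signs $\sigma$. Let $\widehat{\mathcal K}=\mathsf O(d)\mathcal K$. In every state of $\widehat{\mathcal K}$, the hubs $h_{e_1}$ and $h_{-e_1}$ are antipodal.

Finally, define $x^a\in\mathcal K$ as follows. The nodes of each meridian are equally spaced, at angle $\theta$, along a half great circle. Each ballast node and each unbridged arm is at the position of its hub.

**Proposition 1.** *The set $\mathcal K$ is forward invariant under $\varphi_a^t$. The state $x^a$ is an equilibrium, and $\varphi_a^t\to x^a$ uniformly on $\mathcal K$ as $t\to\infty$.*

*Proof:* A solution starting in $\mathcal K$ remains fixed by $\Gamma$. The reflections that fix a node then confine its state. The hub $h_u$ stays on the axis of $u$, and hence at $u$. The node $p_{u,v,k}$ stays in the plane of $u$ and $v$.

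A ballast node moves within its orthant along the shortest arc to $\sigma_ae_a$. Its angle to that point satisfies $\dot\phi=-F(\phi)$.

On an unbridged arm, or a bridged pair of arms, the angles of the arm nodes obey the gradient system $\dot\phi_i=\sum_{j\in\mathcal N_i}F(\phi_j-\phi_i)$. The hubs are fixed at $0$, or at $0$ and $\pi/2$, and all angles remain in $[0,\pi/2]$.

At an equilibrium of an unbridged arm, all gaps between consecutive angles vanish. At an equilibrium of a bridged pair, $F$ takes the same value on all $2L+1$ gaps. These sum to $\pi/2$, so they are positive and one is at most $\theta$. By (4) they are all less than $\delta$, and hence all equal $\theta$.

Each of these gradient systems thus has a unique equilibrium, which attracts every solution. Its linearization is a negative multiple of a grounded path Laplacian, so it is asymptotically stable. Compactness makes the convergence uniform. ∎

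### 3.2 Fast and slow directions

On $\mathcal G_a$, system (1) is the negative gradient flow of $\sum_{\{i,j\}}\int_0^{\angle(x_i,x_j)}F$, where the sum is over edges. Let $Q_a$ be the Hessian form of this function at $x^a$.

For $x\in\mathcal K$, let $N_x$ be the orthogonal complement of $\{\Omega x:\Omega^T=-\Omega\}$ in the tangent space. It is invariant under $\Gamma$. It depends continuously on $x$, because the hub positions span $\mathbb R^d$.

**Proposition 2.** *There is $\kappa>0$, independent of $K$, such that the following hold for every $a$.*

1. *Suppose $\xi\in N_{x^a}$, and either $\gamma_a*\xi=-\xi$ or $\xi$ is fixed by $\Gamma$. Then $Q_a(\xi)\ge\kappa\|\xi\|^2$.*
2. *Suppose $\epsilon>0$ and $K$ is sufficiently large, depending on $\epsilon$. Then $Q_a(\xi)\ge-\epsilon\|\xi\|^2$ for every tangent vector $\xi$.*

*Proof:* An edge whose endpoints coincide contributes $f(0)\|\xi_i-\xi_j\|^2$ to $Q_a$.

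Number the nodes of a meridian $0,\dots,M$, where $M=4L+2$. Split $\xi_k$ into a scalar component $\alpha_k$ along the meridian and a vector $w_k$ orthogonal to its plane. Differentiating the angle twice shows that the edge $\{k,k+1\}$ contributes

$$F'(\theta)(\alpha_{k+1}-\alpha_k)^2+\frac{F(\theta)}{\sin\theta}\Big[\cos\theta\,(\|w_k\|^2+\|w_{k+1}\|^2)-2w_k^Tw_{k+1}\Big].$$

Suppose $\xi$ vanishes at the poles. Put $s_k=\sin k\theta$ and $w_k=s_kc_k$ for $0<k<M$. Since $M\theta=\pi$ and $2\cos\theta\,s_k=s_{k-1}+s_{k+1}$, the square brackets sum to

$$\sum_{k=1}^{M-2}s_ks_{k+1}\|c_{k+1}-c_k\|^2\ge0.$$

Let $Q^0$ be the contribution of all edges other than the ballast edges. It is a form on the tangent vectors of the non-ballast nodes and does not depend on $K$. We have shown that it is nonnegative on the subspace $Z$ of vectors vanishing at the poles.

If $\xi\in Z$ and $Q^0(\xi)=0$, then $\alpha_k=0$ and $c_k$ is constant on each meridian, and $\xi$ is constant along each unbridged arm. Such a vector is fixed by $\gamma_a$ and is determined by its values at the hubs. A tangent vector fixed by all of $\Gamma$ vanishes at every hub. Hence $Q^0$ is positive definite both on the $\gamma_a$-odd vectors in $Z$ and on the $\Gamma$-fixed vectors.

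When $\xi$ vanishes at the poles, a ballast node $b$ contributes $f(0)\|\xi_b\|^2$. For such vectors of either symmetry type, we obtain $Q_a(\xi)\ge\kappa\|\xi\|^2$ with $\kappa$ independent of $K$. This covers the $\Gamma$-fixed case of assertion 1.

Now let $\xi\in N_{x^a}$ be $\gamma_a$-odd. Its values at the poles $h_{\pm e_a}$ are $\pm w$ for some $w\perp e_a$. With $\Omega=we_a^T-e_aw^T$, the vector $\xi-\Omega x^a$ is odd and vanishes at the poles. Infinitesimal rotations lie in the kernel of the Hessian, so

$$Q_a(\xi)=Q_a(\xi-\Omega x^a)\ge\kappa\|\xi-\Omega x^a\|^2\ge\kappa\|\xi\|^2.$$

For assertion 2, write the non-ballast part of $\xi$ as $\xi'+\xi''$, with $\xi'\in Z$ and $\xi''$ supported at the poles. If $C$ is the norm of $Q^0$, then

$$Q^0(\xi'+\xi'')\ge-\epsilon\|\xi'\|^2-(C+C^2/\epsilon)\|\xi''\|^2.$$

For a ballast node $b$ attached to a pole $h$,

$$f(0)\|\xi_b-\xi_h\|^2+\epsilon\|\xi_b\|^2\ge\frac{\epsilon f(0)}{\epsilon+f(0)}\|\xi_h\|^2.$$

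Each pole has $2^{d-1}K$ ballast nodes. Summing these inequalities proves the assertion for large $K$. ∎

### 3.3 An attractor for all long dwell times

**Theorem 1.** *Suppose $d\ge3$, the gain $f$ is positive and $C^1$, and $0<\eta\le1/d$. Then there are $K$ and $\tau_0$ with the following property.*

*Suppose $\mathcal G(t)$ switches among the connected undirected graphs $\mathcal G_1,\dots,\mathcal G_d$ with dwell time $\tau_0$. Suppose also that, for some $T>0$, each graph is active for a total time of at least $\eta T$ in every interval of length $T$. Then all solutions of (1) starting in some neighborhood of $\widehat{\mathcal K}$ converge exponentially to $\widehat{\mathcal K}$. They do not reach consensus, and their lifts converge to the origin.*

*In particular, this holds when the graphs are visited cyclically with any common holding time $\tau\ge\tau_0$.*

*Proof:* Choose $K$ according to Proposition 2, with $\epsilon=\eta\kappa/16$. For $x\in\mathcal K$, decompose $N_x$ orthogonally into the spaces

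$$N_x^\chi=\{\xi\in N_x:\gamma*\xi=\chi(\gamma)\xi\text{ for all }\gamma\in\Gamma\},$$

where $\chi$ ranges over the characters $\Gamma\to\{\pm1\}$.

Let $A_a^t(x)$ be the derivative of $\varphi_a^t$ at $x$, restricted to $N_x$ and followed by orthogonal projection onto $N_{\varphi_a^t(x)}$. The derivative maps infinitesimal rotations to infinitesimal rotations, so the maps $A_a^t$ obey the chain rule. They also preserve the label $\chi$.

Call $\mathcal G_a$ *contracting for $\chi$* if $\chi(\gamma_a)=-1$ or $\chi$ is trivial. Every character has at least one contracting graph. By Proposition 2, the norm of $A_a^1(x^a)$ on $N_{x^a}^\chi$ is at most $e^{-\kappa}$ in the contracting case, and at most $e^\epsilon$ in any case. By continuity, the bounds $e^{-\kappa/2}$ and $e^{2\epsilon}$ hold in a neighborhood of $x^a$ in $\mathcal K$. By Proposition 1, all solutions from $\mathcal K$ stay in this neighborhood after a common time. Hence there is $C>1$ such that, for all $x\in\mathcal K$ and $t\ge0$,

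$$\big\|A_a^t(x)|_{N_x^\chi}\big\|\le
\begin{cases}Ce^{-\kappa t/2}&\text{if $\mathcal G_a$ is contracting for $\chi$,}\\ Ce^{2\epsilon t}&\text{otherwise.}\end{cases}$$

Set $\tau_0=8\log C/(\eta\kappa)$. Let $\Psi$ be the transition map of the switched system over an interval whose length $T'$ is a multiple of $T$. This interval meets at most $2+T'/\tau_0$ intervals of constancy. For every $\chi$, the projected derivative of $\Psi$ on $N_x^\chi$ therefore has norm at most

$$C^{2+T'/\tau_0}e^{(2\epsilon-\eta\kappa/2)T'}=C^2e^{-\eta\kappa T'/4}.$$

By orthogonality, the same bound holds on $N_x$. Fix $T'$ so that it is at most $1/4$.

The maps $\Psi$ are generated by finitely many $C^1$ vector fields over a fixed time. By Grönwall's inequality, their derivatives have a common bound and a common modulus of continuity.

Let $x$ have a small distance $\rho$ to $\widehat{\mathcal K}$. By equivariance, we may assume that a nearest point $y$ lies in $\mathcal K$. Then

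$$\Psi(x)=\Psi(y)+\Omega\Psi(y)+\xi+o(\rho),$$

where $\|\xi\|\le\rho/4$ and $\Omega$ is skew symmetric of norm $O(\rho)$. The estimates are uniform in $y$ and $\Psi$. Since $e^\Omega\Psi(y)\in\widehat{\mathcal K}$, there is $r\in(0,1/2)$ such that

$$\operatorname{dist}(x,\widehat{\mathcal K})\le r\quad\Longrightarrow\quad
\operatorname{dist}(\Psi(x),\widehat{\mathcal K})\le\tfrac12\operatorname{dist}(x,\widehat{\mathcal K}).\tag{5}$$

Iterating (5), and using Grönwall's inequality at intermediate times, gives exponential convergence. Two hubs become antipodal in the limit, so consensus is not reached. The statement about lifts follows from (K3). ∎

## 4 Failure from most initial states

From now on $f\equiv1$. For a fixed finite family of connected graphs, the probability of failure tends to zero as the dwell time grows. Indeed, by (K1), most solutions enter an open hemisphere before the first switch, and (K2) then applies. The next theorem shows that no such estimate is uniform over networks.

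**Theorem 2.** *Suppose $d\ge3$, $f\equiv1$, $\tau>0$ and $\varepsilon>0$. Then there are $n$ and an eventually periodic graph $\mathcal G(t)$ on $n$ nodes, connected and undirected at every time and with dwell time $\tau$, such that the initial states from which (1) reaches consensus have measure less than $\varepsilon$. The lifts of all other solutions converge to the origin.*

The switching must be fixed before the initial state is drawn. We first construct an idealized procedure in which agents follow motionless leaders. We then replace the leaders by heavy nodes, and finally replace every node by a clique.

### 4.1 Producing antipodal points

A *circuit* is a map $\mathbb S\times\dots\times\mathbb S\to\mathbb S$ obtained from the coordinate projections by finitely many *gates*

$$(\psi_0,\psi_1,\dots,\psi_m)\mapsto B_{c_1\psi_1+\dots+c_m\psi_m}(\psi_0),\qquad c_j\ge0\text{ constant}.$$

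Circuits are continuous and equivariant under $\mathsf O(d)$. Random inputs are always independent and uniform.

**Proposition 3.** *Suppose $\delta>0$. There are circuits $\psi_u$, $u\in E$, such that with probability at least $1-\delta$, some $R\in\mathsf O(d)$ satisfies $\|\psi_u-Ru\|\le\delta$ for all $u\in E$.*

*Proof:* We use three claims. The first solves the problem when antipodal pairs are supplied. The second obtains a small negative correlation from pairs that are nearly antipodal by chance. The third amplifies this correlation.

**Claim 1:** Let $\mathcal O$ be a compact set of linearly independent tuples $\omega=(\omega_1,\dots,\omega_d)$ of unit vectors. Let $R(\omega)\in\mathsf O(d)$ be the Gram–Schmidt frame. For every $\delta>0$ there are circuits $q_u$ and $\delta'>0$ such that $\|q_u(\omega,\omega')-R(\omega)u\|\le\delta$ whenever $\omega\in\mathcal O$ and $\max_a\|\omega_a+\omega_a'\|\le\delta'$.

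For $y'\ne-y$, the midpoint $\operatorname{mid}(y,y')=(y+y')/\|y+y'\|$ is the locally uniform limit of $B_{t(y+y')}(y)$ as $t\to\infty$. If $y$ makes an angle $\phi\in(0,\pi)$ with $y'$, then

$$\operatorname{mid}\big(\operatorname{mid}(y,y'),\operatorname{mid}(y,-y')\big)$$

lies on the same half great circle from $y'$ to $-y'$, at angle $\phi/2+\pi/4$. Iteration converges locally uniformly to $P_{y'}y/\|P_{y'}y\|$.

Thus $R(\omega)u$ is a uniform limit on $\mathcal O$ of expressions built from gates and sign changes. Gates commute with $-I$, so all sign changes can be moved to the inputs. There we replace $-\omega_a$ by $\omega'_a$. Uniform continuity gives $\delta'$.

**Claim 2:** There is a circuit $\psi$, with first input $y$, such that $\mathbb E[y^T\psi]<0$.

Here $c$ and $C$ denote positive constants depending only on $d$. For $t\ge1$, put

$$w_a=t(\omega_a+\omega_a'),\qquad \Phi=B_{w_d}\circ\dots\circ B_{w_1},\qquad p=t^{1-d}.$$

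The idea is that $\Phi(y)$ forgets $y$ unless all the pairs are nearly antipodal. The law of $w_a$ is invariant under $\mathsf O(d)$, its norm is independent of $\omega_a$, and

$$\mathbb P(\|w_a\|\le1)\ge cp,\qquad \mathbb P(\|w_a\|\le s)\le Cs^{d-1}p\quad(s>0).\tag{6}$$

Fix $y$. The angles through which $B_w$ and $B_{-w}$ move $y$ sum to at most $\pi$, so $y^T(B_w(y)+B_{-w}(y))\ge0$. If $\|w\|\le1$, each angle is at most $1$. By symmetry and (6), $\mathbb E[B_{w_a}(y)]=c_ty$ with $c_t\ge cp$. Independence gives

$$\mathbb E[y^T\Phi(y)]\ge cp^d.\tag{7}$$

Since $d\ge3$, a coordinate of a uniform unit vector has a bounded density. By (3), the mean of $\lambda_{B_{w_a}}(y)$ given $\|w_a\|=s$ is therefore at most $Cs/\sinh s$. Summing over unit intervals of $s$ and using (6), we get

$$\mathbb E\big[\lambda_{B_{w_a}}(y)\,\mathbf 1_{\{\|w_a\|>s\}}\big]\le Ce^{-s/2}p\qquad(s\ge0).\tag{8}$$

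Call step $a$ *bad* if $\|w_a\|>s$, or if the distance from $\omega_a$ to the span of $\omega_1,\dots,\omega_{a-1}$ is less than $\nu$. Given the earlier steps, the second event has probability at most $C\nu$ and is independent of $\|w_a\|$. Also, $\lambda_{B_w}\le e^{\|w\|}$.

By the chain rule, $\lambda_\Phi(y)$ is a product of $d$ conformal factors. Given $y$ and the earlier steps, factor $a$ has mean at most $Cp$, by (8) with $s=0$. The contribution of a bad step to this mean is at most $C\epsilon p$, where

$$\epsilon=e^{-s/2}+\nu s^{d-1}e^s.$$

Successive conditioning yields

$$\mathbb E[\lambda_\Phi(y)]\le Cp^d,\qquad
\mathbb E\big[\lambda_\Phi(y)\,\mathbf 1_{\{\text{some step is bad}\}}\big]\le C\epsilon p^d.\tag{9}$$

By choosing $s$ and then $\nu$, we can make $\epsilon$ arbitrarily small, independently of $t$.

The matrices in $\Gamma^+=\Gamma\cap\mathsf{SO}(d)$ sum to zero. Write each $\gamma\in\Gamma^+$ as a fixed word in maps $B_{\ell u}$ with $\ell>0$ and $u\in E$, using the empty word for $I$. Let $g_\gamma$ be the same word with each $u$ replaced by $q_u(\omega,\omega')$. Put

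$$G=\sum_{\gamma\in\Gamma^+}g_\gamma:\mathbb S\to\mathbb R^d.$$

Its Lipschitz constant satisfies $\operatorname{Lip}G\le C$ for any unit vectors $q_u$. If $q_u=Ru$ for all $u$, then $g_\gamma=R\gamma R^T$ and $G=0$. Moreover, $G$ depends continuously on the $q_u$ in the $C^1$ norm.

When no step is bad, $\omega$ lies in a compact set $\mathcal O$ determined by $\nu$, and $\|\omega_a+\omega'_a\|\le s/t$. By Claim 1, we can choose the $q_u$, and then $t$, so that $\operatorname{Lip}G\le\epsilon$ on this event.

Let $\tilde y$ be an independent copy of $y$. By (3), $\|\Phi(y)-\Phi(\tilde y)\|\le\lambda_\Phi(y)+\lambda_\Phi(\tilde y)$. Since $\mathbb Ey=0$, (9) gives

$$\sum_{\gamma\in\Gamma^+}\mathbb E[y^Tg_\gamma(\Phi(y))]
=\mathbb E\big[y^T\big(G(\Phi(y))-G(\Phi(\tilde y))\big)\big]
\le2\,\mathbb E[\lambda_\Phi(y)\operatorname{Lip}G]\le C\epsilon p^d.$$

By (7), the term $\gamma=I$ is at least $cp^d$. For small $\epsilon$, some other term must be negative. Each $g_\gamma(\Phi(y))$ is a circuit, so the claim follows.

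**Claim 3:** There are circuits with first input $y$ that converge in probability to $-y$.

By equivariance, the circuit of Claim 2 satisfies $\mathbb E[\psi\mid y]=-c_0y$ with $c_0>0$. Let $w$ be the average of $m$ copies that share $y$ and have otherwise independent inputs. Then $w\to-c_0y$ in probability as $m\to\infty$. For one further input $y'$, the circuit $B_{tw}(y')$ approaches $-y$ in probability when first $m\to\infty$ and then $t\to\infty$.

To finish, choose $\mathcal O$ of measure greater than $1-\delta/2$, and take $q_u$ and $\delta'$ from Claim 1. By Claim 3, circuits can supply the arguments $\omega'_a$ so that $\max_a\|\omega_a+\omega_a'\|\le\delta'$ with probability greater than $1-\delta/2$. ∎

### 4.2 Heavy nodes and cliques

A *weighted system* is a finite system

$$\mu_k\dot y_k=P_{y_k}\sum_lW_{kl}(s)y_l,\tag{10}$$

with positive integer masses $\mu_k$ and piecewise constant weights $W_{kl}=W_{lk}\ge0$. Multiplying all masses and weights by the same positive integer does not change its solutions.

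**Proposition 4.** *Suppose $\psi$ is a circuit and $\delta>0$. There is a weighted system on a finite time interval, with each node initialized at a designated input of $\psi$, such that one output node ends within $\delta$ of $\psi$ for all values of the inputs. Several nodes may share an input.*

*Proof:* We use induction on the circuit. A coordinate projection needs one node. For a gate, run sufficiently accurate systems for $\psi_0,\dots,\psi_m$ on disjoint node sets, with output nodes $k_0,\dots,k_m$. Pad with zero weights to obtain a common final time. Multiply the masses and weights of systems $1,\dots,m$ by a large integer $M$.

For one more unit of time, use only the weights $W_{k_0k_j}=W_{k_jk_0}=c_j\mu_{k_0}$. The nodes $k_1,\dots,k_m$ move by $O(1/M)$, while $\dot y_{k_0}=P_{y_{k_0}}\sum_jc_jy_{k_j}$. Continuous dependence completes the induction. ∎

The members of a clique of size $M$ in (1) satisfy

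$$\dot x_i=P_{x_i}S+\zeta_i,\qquad S=\sum_{j=1}^Mx_j,$$

where $\zeta_i$ is the contribution of outside neighbors. We call $y=S/\|S\|$ the *direction* of the clique, and $\beta=1-\|S\|/M$ its *spread*. Note that $\sum_i\|x_i-y\|^2=2\beta M$.

**Proposition 5.** *Suppose $N,\delta>0$. There are $\beta_0>0$ and $M_0$ such that, if $M\ge M_0$, $\beta(0)\le\beta_0$, and $\|\zeta_i\|\le N$ for all $i$ at all times, then for all $t\ge0$,*

$$\beta(t)\le\delta,\qquad \int_t^{t+1}\Big\|\dot y-\frac1MP_y\sum_i\zeta_i\Big\|\le\delta.$$

*Proof:* Initially, all but a fraction $b\le2\beta_0^{1/2}$ of the members are within $\beta_0^{1/4}$ of $y$. Let $\Delta(t)$ be the diameter of the states of this fixed group. If $b\le1/6$ and $\Delta\le1$, any two members of the group satisfy $S^T(x_i+x_j)\ge M/2$. By (2), the upper Dini derivative obeys $D^+\Delta\le-M\Delta/4+2N$. Hence

$$\Delta\le\max\{2\beta_0^{1/4},8N/M\}$$

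at all times. Since $\beta\le2b+\Delta^2/2$, we can make $\sup_t\beta$ arbitrarily small. In particular, we assume $\beta\le1/4$.

Let $\theta_i=\angle(x_i,y)$. Using $\sum_iP_yx_i=0$, we compute

$$\dot y=\sum_i(1-\cos\theta_i)P_yx_i+\frac1{\|S\|}P_y\sum_i\zeta_i.$$

The first sum has norm at most $J=\sum_i(1-\cos\theta_i)\sin\theta_i$. Thus $\|\dot y\|\le J+2N$, and almost everywhere

$$\dot\theta_i\le-\|S\|\sin\theta_i+J+3N.$$

The function $H=\sum_i(\theta_i-\sin\theta_i)$ satisfies $0\le H\le\pi\beta M$ and

$$\dot H\le-\|S\|J+\beta M(J+3N)\le-MJ/2+3N\beta M.$$

Therefore $\int_t^{t+1}J\le(2\pi+6N)\sup\beta$. Replacing $1/\|S\|$ by $1/M$ in the formula for $\dot y$ costs at most $2N\beta$. ∎

**Proposition 6.** *Suppose a fixed number of disjoint cliques are joined in a chain by single edges, the initial state is uniform, and $\tau>0$ is fixed. As all clique sizes tend to infinity, the spreads at time $\tau$ tend to zero in probability, and the directions converge in law to independent uniform vectors.*

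*Proof:* First consider an isolated clique of size $M$, in the time $s=Mt$. With $\bar x=S/M$ and $\Sigma=M^{-1}\sum_ix_ix_i^T$,

$$x_i'=P_{x_i}\bar x,\qquad \bar x'=(I-\Sigma)\bar x.$$

With probability tending to one, $\|\bar x(0)\|\ge M^{-0.51}$ and $\|\Sigma(0)\|\le0.35$. Here we use the central limit theorem and $\Sigma(0)\to I/d$.

The norm $\|\bar x\|$ never decreases. As long as $\|\Sigma\|\le0.4$, we have $\|\bar x\|'\ge0.6\|\bar x\|$, and consequently

$$\|\Sigma-\Sigma(0)\|\le2\int_0^s\|\bar x\|\le2\|\bar x\|/0.6.$$

The bound on $\Sigma$ therefore persists until $\|\bar x\|$ reaches $0.01$, which happens by time $0.85\log M$.

All members are moved by one Möbius map $g$. By (2), the average of $\log\lambda_g(x_i(0))$ has derivative $-\|\bar x\|^2$. At $s_*=0.9\log M$ we thus have $g=RB_w$ with $\|w\|\to\infty$. Such a map sends the complement of a cap of radius $o(1)$ into a cap of radius $o(1)$. By the law of large numbers and a finite covering argument, the first cap contains a fraction $o(1)$ of the initial states, in probability. Hence the spread at time $s_*$ tends to zero in probability. By equivariance, the directions of isolated cliques at their respective times $s_*$ are uniform, and they are independent.

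Now restore the outside edges, of which each clique has at most two. Let $D$ be the average distance between corresponding members of the actual and the isolated clique. By (2), $D'\le2D+2/M^2$ almost everywhere. Thus $D(s_*)\le M^{-2}e^{2s_*}=M^{-1/5}$.

From $t=s_*/M$ to $t=\tau$, Proposition 5 shows that the spread stays $o(1)$ and that the direction changes by $o(1)$, both in probability. ∎

### 4.3 The network

*Proof of Theorem 2:* Take a cyclic signal from Theorem 1, with node set $\mathcal V_0$. Let $r$ and $T'$ be as in (5), with $T'$ a multiple of the period. The set $\mathcal K$ contains a state whose entries all belong to $E$: put each arm node at its hub, and put $b_{\sigma,k}$ at $\sigma_1e_1$.

Apply Propositions 3 and 4 to approximate an orthogonal image of this state. Use one weighted system for each node of $\mathcal V_0$, and run these systems side by side with shared inputs. Scale them so that their output nodes have a common mass $\mu$, and identify the output nodes with $\mathcal V_0$. At a common final time $s_1$, the outputs have distance less than $r/2$ to $\widehat{\mathcal K}$ with probability greater than $1-\varepsilon/2$.

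After $s_1$, give weight $\mu$ to the edges of the cyclic signal on $\mathcal V_0$, and weight zero to all other pairs. This defines an eventually periodic weighted system with, say, $N$ nodes. Choose $\alpha>0$ so that $\alpha W_{kl}\le1/2$ always, and so that all intervals of constancy have length at least $\alpha\tau$.

For a large integer $m$, replace node $k$ by a set $C_k$ of $\mu_km$ agents. Define $\mathcal G(t)$ as follows.

- For $t<\tau$, the sets $C_k$ that share an input together form one clique. These cliques are joined in a chain by single edges.
- For $t\ge\tau$, put $s=\alpha(t-\tau)$. Each $C_k$ is a clique. Any two cliques $C_k,C_l$ are joined by a matching with $\lfloor\alpha mW_{kl}(s)\rfloor+1$ edges, chosen as a function of this number.

This graph is always connected and undirected. It is eventually periodic and has dwell time $\tau$.

Let $m\to\infty$. By Proposition 6, at time $\tau$ the spreads of the $C_k$ tend to zero in probability, and their directions $y_k$ converge in law to the random initial state of the weighted system. Afterwards every agent has fewer than $N$ outside neighbors, so Proposition 5 applies for all time. If $\beta$ is the largest spread, the Cauchy–Schwarz inequality gives

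$$\frac1{\mu_km}P_{y_k}\sum_{i\in C_k}\zeta_i=\frac{\alpha}{\mu_k}P_{y_k}\sum_lW_{kl}(s)y_l+O(\sqrt\beta+1/m).$$

In the time $s$, the directions therefore solve (10) up to an additive error. The supremum, over all intervals of length one, of the integral of the norm of this error tends to zero in probability.

By Grönwall's inequality, for large $m$ the following two statements hold together with probability greater than $1-\varepsilon$.

1. At time $s_1$, the state $(y_k)_{k\in\mathcal V_0}$ is within $r$ of $\widehat{\mathcal K}$.
2. Over every later interval of length $T'$, this state deviates by at most $r/2$ from the exact solution with the same starting point.

By (5) and induction, it is within $r$ of $\widehat{\mathcal K}$ at all times $s_1+jT'$, $j\ge0$. At these times the directions of the cliques belonging to $h_{e_1}$ and $h_{-e_1}$ are more than $1$ apart. Consensus is not reached, and (K3) gives the statement about lifts. ∎

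## 5 A sufficient condition beyond hemispheres

Although the origin need not attract a small set, convergence to it can be excluded by a linear test. In this section graphs may be directed. The test is a network analogue of the small-oscillation conditions for the harmonic map heat flow (Wang 2011).

**Proposition 7.** *Suppose $f\equiv1$ and $\mathcal G(t)$ is uniformly quasi-strongly connected. Let*

$$\dot q_i=\sum_{j\in\mathcal N_i(t)}(q_j-q_i),\qquad q_i(0)=x_i(0).$$

*If $\|q_i(t)\|\ge1/\sqrt2$ for all $i$ and $t$, then $x$ reaches consensus. No smaller constant has this property for all such networks.*

*Proof:* Put $v_i=x_i-2q_i$. Then

$$\dot v_i=\sum_{j\in\mathcal N_i}(v_j-v_i)+c_ix_i,\qquad c_i=\sum_{j\in\mathcal N_i}(1-x_i^Tx_j)\in[0,2n].$$

The hypothesis says $\|x_i-v_i\|^2\ge2$, that is, $2v_i^Tx_i\le\|v_i\|^2-1$. Hence $V=\max_i\|v_i\|^2-1$ satisfies $D^+V\le2n\max\{V,0\}$ and $V(0)=0$. It follows that $V\le0$, so $x_i^Tq_i\ge\|q_i\|^2\ge1/2$. The $q_i$ converge to a common point (Moreau 2004). Thus $x$ enters an open hemisphere, and (K2) applies.

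For optimality, fix $0<\rho<\rho'<1/\sqrt2$ and work in a plane identified with $\mathbb C$. A *leader* is an agent that has had no neighbors, so that $q_i=x_i$. Let agent 1 follow one leader at a time, and put $\xi=q_1/x_1$. If the leader is at $e^{\mathrm i\phi}x_1$, then

$$\dot\xi=e^{\mathrm i\phi}-(1+\mathrm i\sin\phi)\xi.$$

With $\phi=\pi$, we first move $\xi$ along the real axis from $1$ to $\rho'$. The component of $\dot\xi$ along $e^{\mathrm i\phi}$ is at least $1-\sqrt2|\xi|$, which is positive near the circle $|\xi|=\rho'$. By repeatedly aiming $e^{\mathrm i\phi}$ at a nearby target for a short time, we can approach the target monotonically to any accuracy. Use closely spaced targets on this circle. Finitely many leaders then bring $\xi$ arbitrarily close to $-\rho'$, with $|q_1|>\rho$ throughout.

Let agent 2 be a leader antipodal to the final position of $x_1$. Then $q_1$ is close to $\rho'x_2$. Add leaders until they are closely spaced on the unit circle. In order of decreasing distance from $x_2$, let each leader other than agent 2 follow, in turn and for a long time, the leaders on its shortest arc to $x_2$. Its $q$-state stays near the unit circle.

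Finally, let all other agents follow agent 2 forever. The graph is uniformly quasi-strongly connected and all $|q_i|$ exceed $\rho$ at all times, but $x_1=-x_2$ from some time on. ∎

With agent 1 removed, the last example passes the test, although its initial state lies in no open hemisphere.

## 6 Conclusions

On every sphere of dimension at least two, and for every positive $C^1$ gain, almost global consensus can fail under arbitrarily slow switching among a fixed finite family of connected undirected graphs. For the classical protocol and any prescribed dwell time, suitable large networks fail from most initial states. The region of attraction of the origin in the lifted system can therefore be shown to be small only under further assumptions on the network.

We have not determined how few agents or graphs suffice for these phenomena. It also remains open whether a sufficient dwell time exists for generic symmetric edge weights, which break the symmetry used in Theorem 1.

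## References

Criscitiello, C., Rebjock, Q., McRae, A. D. & Boumal, N. (2024), 'Synchronization on circles and spheres with nonlinear interactions', arXiv:2405.18273.

Della Rossa, M. & Tanwani, A. (2022), 'Instability of dwell-time constrained switched nonlinear systems', *Systems & Control Letters* 162.

Karabacak, Ö., Kıvılcım, A. & Wisniewski, R. (2020), 'Almost global stability of nonlinear switched systems with time-dependent switching', *IEEE Transactions on Automatic Control* 65(7), 2969–2978.

Krupa, M. & Melbourne, I. (1995), 'Asymptotic stability of heteroclinic cycles in systems with symmetry', *Ergodic Theory and Dynamical Systems* 15, 121–147.

Lipton, M., Mirollo, R. & Strogatz, S. H. (2021), 'The Kuramoto model on a sphere: explaining its low-dimensional dynamics with group theory and hyperbolic geometry', *Chaos* 31, 093113.

Markdahl, J., Thunberg, J. & Gonçalves, J. (2018), 'Almost global consensus on the $n$-sphere', *IEEE Transactions on Automatic Control* 63(6), 1664–1675.

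Moreau, L. (2004), 'Stability of continuous-time distributed consensus algorithms', *43rd IEEE Conference on Decision and Control*.

Morse, A. S. (1996), 'Supervisory control of families of linear set-point controllers, Part I: Exact matching', *IEEE Transactions on Automatic Control* 41, 1413–1431.

Pereira, P. O., Boskos, D. & Dimarogonas, D. V. (2015), 'A common framework for attitude synchronization of unit vectors in networks with switching topology', arXiv:1509.08343.

Sarlette, A. & Sepulchre, R. (2009), 'Synchronization on the circle', arXiv:0901.2408.

Sidorenko, G. & Thunberg, J. (2026), 'Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs', arXiv:2610.28341.

Thunberg, J., Markdahl, J., Bernard, F. & Goncalves, J. (2018), 'A lifting method for analyzing distributed synchronization on the unit sphere', arXiv:1805.02528.

Wang, C. (2011), 'Well-posedness for the heat flow of harmonic maps and the liquid crystal flow with rough initial data', *Archive for Rational Mechanics and Analysis* 200, 1–19.
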